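\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Av}{Av}
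\DeclareMathOperator{\KL}{KL}

\title{On estimation and testing of many-body volatility from a single run of a periodic particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent copies of a McKean--Vlasov diffusion identify the volatility $a(x,\nu)$ only at the measures $\nu$ visited by the mean-field flow. This paper shows that one run of $N$ interacting particles, observed at frequency of order $n$ on a fixed interval, can determine it at every measure. We consider periodic, uniformly elliptic systems in dimension $d$ with a smooth positive initial density. The drift and the squared volatility are polynomials of known degree $k$ in the measure, with unknown kernels of Sobolev smoothness $s+k$. Let $n\asymp N^\gamma$, and let $s$ be large in terms of $d,k,\gamma$. For $k\ge2$, consistent recovery of the volatility is possible if and only if $\gamma>k-1$. For $k\geq1$ and $\gamma>2k-1$, the minimax rate for the kernel, in a norm that includes the $k$th Lions derivative, is
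\[
\big(n/N^{k-1}\big)^{-s/\left(2s+d(k+1)(k+2)/2+1_{\{d=1\}}\right)} .
\]
This is slower than the corresponding regression rate exactly when $kd>2$. In the same regime we obtain an asymptotically exact goodness-of-fit test for linear volatility specifications over all measures. The main tool is an observability inequality for a single path of the empirical measure.

\medskip\noindent
\textit{Keywords:} Goodness-of-fit testing, high-frequency data, interacting particle systems, McKean--Vlasov diffusions, minimax rates, volatility.

\medskip\noindent
\textit{AMS subject classifications:} 62G05, 62G10, 62C20, 60K35, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

Diffusions that interact through their empirical distribution are a standard description of large populations in physics, biology and economics; see \cite{Szn91} for the probabilistic foundations. When the interaction enters the volatility, the state of the population governs the size of the shocks that each member receives. A prediction for a changed population, such as a stress scenario, then requires the volatility at distributions that have never been observed.

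Existing inference for such models rests on the mean-field flow $(\mu_t)$. Nonparametric drift estimation is treated in \cite{DH22}, parametric inference from discrete data in \cite{AHPP23,HP25b}, and testing for common noise in \cite{LL26}. Heidari and Podolskij \cite{HP25} carry the volatility tests of \cite{DP08} over to independent McKean--Vlasov particles. They point out in their Remark~3.1 that a specification can then be checked only at the measures $\mu_t$. Amorino, Pina and Podolskij \cite{APP26} estimate the function $\varphi$ in the convolution model $a(\cdot,\nu)=\varphi\star\nu$ on the line. They compare their contrast with its mean-field limit, so that the fluctuations of the empirical measure enter as an error term.

The purpose of this paper is to determine what these fluctuations reveal about the volatility away from the flow. We consider the $\R^d$-valued particles
\begin{equation}\label{model}
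dX^i_t=b(X^i_t,\mu^N_t)\,dt+a(X^i_t,\mu^N_t)\,dW^i_t,\qquad i=1,\dots,N,\quad t\in[0,1],
\end{equation}
on a filtered space $(\Omega,\cF,(\cF_t),\P)$, where the $W^i$ are independent Brownian motions. The coefficients are periodic, and $\mu^N_t=N^{-1}\sum_i\delta_{X^i_t}$ is viewed as a measure on $\T^d=\R^d/\mathbb Z^d$. For a given $k\ge1$ we assume that $a>0$ and
\begin{equation}\label{poly}
a^2(x,\nu)=\int K(x,y_1,\dots,y_k)\,\nu^{\otimes k}(dy),\qquad
b(x,\nu)=\int B(x,y_1,\dots,y_k)\,\nu^{\otimes k}(dy).
\end{equation}
The kernels $K$ and $B$ are unknown, smooth and symmetric in $y_1,\dots,y_k$. They need not be translation invariant. The data form a single run,
\begin{equation}\label{data}
\big(X^i_{j/(2n)}\big)^{i=1,\dots,N}_{j=0,\dots,2n},
\end{equation}
and $N,n\to\infty$. Even for $k=1$, the mean-field limit does not identify $K$.

Our results are expressed through
\begin{equation}\label{exps}
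n_*:=\frac{n}{N^{k-1}},\qquad D:=(k+1)d,\qquad
\omega_r:=\sum_{i=1}^r\max(id,2),\qquad \omega:=\omega_k .
\end{equation}
Suppose that $K$ and the initial density are bounded away from zero, that $n\asymp N^\gamma$, and that the smoothness index $s$ of Section~\ref{sec:ass} is large in terms of $d,k,\gamma$. For $k\ge2$ we prove that $a^2(x,\nu)$ can be estimated consistently, uniformly in $x$ and $\nu$, if and only if $\gamma>k-1$. For $k\ge 1$ and $\gamma>2k-1$ we prove that the minimax rate for $K$, in the norm \eqref{loss}, is $n_*^{-s/(2s+\omega+D)}$, with no logarithmic gap. In the latter regime we also test whether $a^2$ belongs to a given linear family as a function of all $(x,\nu)$.

The main difficulty is that the horizon is fixed. For each $x$ the data carry one noisy function of time, from which a function of $kd$ variables must be recovered. When $kd>2$, the Gram matrix of this problem is much closer to singular than its expectation, and its nearly null directions depend on the observed path. We bound it from below by induction on the degree. We then show that the bound is sharp, using a van Trees inequality restricted to a data-dependent subspace.

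That a finite system can be better conditioned than its limit is known from the coercivity conditions for radial drift kernels \cite{LLMTZ21}. In particular, \cite{WSL23} obtains a coercivity constant of order $1/N$ and classical regression rates from many independent samples. Those conditions concern the expected Gram matrix. Our pathwise argument borrows the martingale small-ball idea of \cite{SMTJR18} and the Gaussian smoothing of \cite{O16}. The induction is in the spirit of Norris-type lemmas for Wiener polynomials \cite{HM11}. We are not aware of published results that recover a general kernel \eqref{poly} from one run, or that exhibit the exponent $\omega$.

Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:meth} defines the estimator and the test. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\subsubsection*{Notation}
We write $\nu(g)=\int g\,d\nu$, $t_j=j/n$ and $\jb{\ell}=(1+|\ell|^2)^{1/2}$. The functions $e_\ell(x)=\cos(2\pi\ell\cdot x)+\sin(2\pi\ell\cdot x)$, $\ell\in\mathbb Z^d$, form an orthonormal basis of $L^2(\T^d)$, and $E_J$ is the span of those with $|\ell|\le J$. A function $f$ on a product of tori has coefficients $f_{\bl}$ in the product basis, and Sobolev norms $\|f\|_\alpha^2=\sum_{\bl}\jb{\bl}^{2\alpha}f_{\bl}^2$. Euclidean norms are denoted by $|\cdot|$, operator norms by $\|\cdot\|$, and norms of random variables by $\|\cdot\|_{L^p}$.

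Constants $c,C>0$ may depend on $d,k,s,R$ and, for the test, on the null family. Further dependence is shown by a subscript. The symbol $m^{O(1)}$ stands for a quantity bounded by $Cm^\alpha$, where $\alpha$ depends \emph{only on $d$ and $k$}.

\section{Assumptions}\label{sec:ass}

Fix an integer $s\geq 1$ and a constant $R\ge2$.

\begin{assumption}\label{A1}
The $X^i_0$ are i.i.d.\ in $[0,1)^d$ and independent of the Brownian motions. Their density $p_0$, viewed on $\T^d$, satisfies $p_0\ge1/R$ and $\|p_0\|_s\le R$.
\end{assumption}

\begin{assumption}\label{A2}
The kernels in \eqref{poly} satisfy $K\ge1/R$, $\|K\|_{s+k}\le R$ and $\|B\|_{s+k}\le R$.
\end{assumption}

Let $\Theta$ be the set of such triples $(K,B,p_0)$. All $O_\P$ and $o_\P$ statements are uniform over $\Theta$. The last assumption links $N$ and $n$ to a real tuning parameter $m\to\infty$, which is the spatial resolution of our procedures.

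\begin{assumption}\label{A3}
For a sufficiently large constant $\kappa=\kappa(d,k)$,
\[
m^\kappa\le\min(N,n),\qquad N^k\le m^{2s-\kappa},\qquad n_*\le m^{2s+\omega+D}.
\]
\end{assumption}

The constant $\kappa$ only has to exceed finitely many exponents that appear in the proofs and depend on $d$ and $k$ alone. We do not optimise it. Assumption~\ref{A3} forces $s\ge\kappa$. In particular the coefficients are Lipschitz, so \eqref{model} and its McKean--Vlasov limit are well posed. We denote by $\mu_t$ the law of the limit on $\T^d$, and by $p_t$ its density.

\begin{remark}\label{rem:window}
(Admissible sampling schemes) Let $n\asymp N^\gamma$ with $\gamma>0$, and put
\begin{equation}\label{mchoice}
m=\max\big\{N^{k/(2s-\kappa)},\ n_*^{1/(2s+\omega+D)}\big\}.
\end{equation}
The last two conditions of Assumption~\ref{A3} hold by construction. The first holds once $s$ is large in terms of $d,k,\gamma$, because $m$ is then an arbitrarily small power of $N$. If $\gamma>2k-1$ and $s$ is large, the second term in \eqref{mchoice} is the larger one, and $m=n_*^{1/(2s+\omega+D/2)}$ is admissible as well. \qed
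\end{remark}

\begin{remark}
(Examples) The case $k=1$ describes pair interactions. McKean's model $a(x,\nu)=\int\sigma(x,y)\nu(dy)$ has $k=2$. The class also contains $a^2(x,\nu)=f(x,\nu(g_1),\dots,\nu(g_l))$ whenever $f$ is a polynomial in its last $l$ arguments. By the Stone--Weierstrass theorem, functions of the form \eqref{poly} with arbitrary $k$ are dense among the continuous functions of $(x,\nu)$. \qed
\end{remark}

\section{Estimating and testing the volatility}\label{sec:meth}

We measure errors in the norm
\begin{equation}\label{loss}
\|f\|_\star^2:=\sum_{\bl=(\ell_0,\dots,\ell_k)}\jb{\ell_1}^2\cdots\jb{\ell_k}^2f_{\bl}^2 .
\end{equation}
For symmetric kernels it is equivalent to the sum of the $L^2$-norms of $\nabla_{y_1}\cdots\nabla_{y_r}f$, $0\le r\le k$. Note that $k!\,\nabla_{y_1}\cdots\nabla_{y_k}K$ is the $k$th Lions derivative of $a^2$, and that \eqref{loss} does not involve the flow.

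\begin{remark}\label{rem:iid}
(Independent copies) Let $B=0$ and $p_0=1$. For every $K$ with $\int K(x,y)\,dy\equiv1$, the flow is constant and the McKean--Vlasov process is a Brownian motion. Independent copies cannot distinguish any two of these kernels, even under continuous observation. \qed
\end{remark}

Put $M=m^2$. Let $\cS_r$ be the space of symmetric elements of $E_M^{\otimes r}$, with $\cS_0=\R$, and let $\cE=E_M\otimes\cS_k$. The projection of $K$ onto $\cE$ is denoted by $K_M$. For $1\le i\le N$ and $0\le j<n$, define
\[
Y_{ij}:=\frac nd\big|X^i_{t_{j+1}}-2X^i_{t_{j+1/2}}+X^i_{t_j}\big|^2,\qquad
(\Phi f)_{ij}:=(\mu^N_{t_j})^{\otimes k}\big(f(X^i_{t_j},\cdot)\big).
\]
Thus $Y$ is a noisy version of $\Phi K$. Our estimator is
\begin{equation}\label{est}
\widehat K:=\operatorname*{arg\,min}_{f\in\cE}\big\{|Y-\Phi f|^2+\lambda\|f\|_{s+k}^2\big\},\qquad
\lambda:=n_*m^{-2s-\omega},
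\end{equation}
and $\widehat a^2$ is obtained by inserting $\widehat K$ in \eqref{poly}. Neither $B$ nor $p_0$ has to be estimated.

Next, let $\cV$ be a given finite-dimensional space of symmetric kernels with finite $\|\cdot\|_{s+k}$-norm. We consider the hypothesis
\[
H_0:\ \dist_\star(K,\cV)=0 .
\]
By polarisation, $H_0$ says that $a^2(x,\nu)$ equals one fixed linear combination of the given specifications for all $x$ and all $\nu$. Let $\cV_M$ be the projection of $\cV$ onto $\cE$. Define the symmetric matrix $\mathbf A$ by
\begin{equation}\label{defA}
y^\top\mathbf Ay:=\min_{f\in\cV_M}|y-\Phi f|^2-\min_{f\in\cE}\big\{|y-\Phi f|^2+\lambda\dist_{s+k}(f,\cV_M)^2\big\}.
\end{equation}
The test statistic is of generalised likelihood ratio type (cf.\ \cite{FZZ01}):
\[
\widehat S:=\frac{Y^\top\mathbf AY-\tr(\mathbf A\widehat\Sigma)}{\big(2\tr[(\mathbf A\widehat\Sigma)^2]\big)^{1/2}},\qquad
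\widehat\Sigma:=\frac2d\diag\big((\Phi\widehat K)_{ij}^2\big).
\]

\section{Main results}\label{sec:main}

Our first result is an observability inequality. It says that a smooth kernel cannot be nearly invisible along the observed path, even if it is chosen after the path is known.

\begin{theorem}\label{thm:obs}
Let Assumptions \ref{A1}--\ref{A3} hold. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $m$ and with probability at least $1-\epsilon$,
\[
\|f\|_\star^2\le C_\epsilon\,\frac{m^\omega}{n_*}\big(|\Phi f|^2+\lambda\|f\|_{s+k}^2\big)\qquad\text{for all }f\in\cE .
\]
\end{theorem}

\begin{theorem}\label{thm:up}
Let Assumptions \ref{A1}--\ref{A3} hold. Then
\[
\|\widehat K-K\|_\star^2=O_\P\Big(\frac{m^{\omega+D}}{n_*}\Big(1+\frac Nn\Big)\Big).
\]
The same bound, multiplied by $m^{O(1)}$, holds for $\sup_{x,\nu}|\widehat a^2(x,\nu)-a^2(x,\nu)|^2$.
\end{theorem}

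\begin{theorem}\label{thm:low}
\begin{itemize}
\item[(i)] Let Assumption \ref{A3} hold. There is $c>0$ such that, for all large $m$,
\[
\inf_{\widetilde K}\ \sup_{\Theta}\ \P\big(\|\widetilde K-K\|_\star\ge c\,m^{-s}\big)\ge c,
\]
where the infimum is over all estimators based on \eqref{data}.
\item[(ii)] Let $k\ge2$, $B=0$, $p_0=1$ and $|\ell|=1$. For all small $\theta>0$ and all $N,n$, the laws of \eqref{data} under $K=1$ and under $K=1+\theta\,e_\ell(y_1)\cdots e_\ell(y_k)$ are at total variation distance at most $C(\theta\sqrt{n_*}+N^{-1/2})$.
\end{itemize}
\end{theorem}

Together with Remark~\ref{rem:window}, the last two theorems give the central statement of the paper.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, let $n\asymp N^\gamma$ with $\gamma>0$, and let $s$ be sufficiently large in terms of $d,k,\gamma$. Choose $m$ by \eqref{mchoice}.
\begin{itemize}
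\item[(i)] If $\gamma>\max(k-1,1/2)$, then $\sup_{x,\nu}|\widehat a^2(x,\nu)-a^2(x,\nu)|=o_\P(1)$. If $k\ge2$ and $\gamma\le k-1$, no estimator has this property.
\item[(ii)] If $\gamma>2k-1$, the minimax rate in probability over $\Theta$ for the loss $\|\cdot\|_\star$ is
\[
n_*^{-s/(2s+\omega+D)},\qquad \omega+D=\frac{d(k+1)(k+2)}2+1_{\{d=1\}},
\]
and $\widehat K$ attains it.
\end{itemize}
\end{corollary}

\begin{remark}
(The exponent) The part of $a^2(x,\mu^N_t)$ that has degree $k$ in $\mu^N_t-\mu_t$ is of size $N^{-k/2}$, and there are $Nn$ observations. This accounts for $n_*$. Estimating $k$ derivatives of a function of $D$ variables from $n_*$ direct observations has the rate $n_*^{-s/(2s+2k+D)}$. Since
\[
\omega-2k=\sum_{r=1}^k(rd-2)_+,
\]
our rate is slower exactly when $kd>2$. Informally, fluctuations at frequency $m$ renew themselves about $m^2$ times during the experiment, whereas a form of degree $r$ has $m^{rd}$ coefficients. The shortfall is paid at every degree $r\le k$. For pair interactions the rate is $n^{-s/(2s+4)}$ if $d=1$ and $n^{-s/(2s+3d)}$ if $d\ge2$. \qed
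\end{remark}

\subsection{Level and power of the goodness-of-fit test}

\begin{theorem}\label{thm:test}
Let Assumptions \ref{A1}--\ref{A3} hold with $m=n_*^{1/(2s+\omega+D/2)}$, and consider any sequence of parameters in $\Theta$.
\begin{itemize}
\item[(i)] Under $H_0$ we have $\widehat S\xrightarrow{\mathcal L}\mathcal N(0,1)$.
\item[(ii)] If $m^s\dist_\star(K,\cV)\to\infty$, then $\widehat S\xrightarrow{\P}+\infty$.
\end{itemize}
\end{theorem}

Rejecting when $\widehat S$ exceeds the standard normal $(1-\alpha)$-quantile therefore gives asymptotic level $\alpha$. The test detects alternatives that are closer to the null than the estimation rate. These include alternatives that coincide with a null model along the whole flow, such as those of Remark~\ref{rem:iid} when $1\in\cV$. For them the distance used in \cite{HP25} is zero.

\begin{remark}
(Scope) We use periodicity, ellipticity and high smoothness, and $k$ and $s$ are taken as known. Our results therefore do not contain those of \cite{APP26,HP25}, which hold on the line under weaker regularity. We do not determine the exact rate for $\gamma\le2k-1$, and we do not claim that the separation rate in Theorem~\ref{thm:test} is optimal. \qed
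\end{remark}

\section{Proofs}\label{sec:proofs}

We first collect some estimates, valid under Assumptions \ref{A1}--\ref{A3}. Put $q=d+1$ and
\[
\eta_t=\sqrt N(\mu^N_t-\mu_t),\qquad v_t=a^2(\cdot,\mu_t),\qquad v^N_t=a^2(\cdot,\mu^N_t),\qquad b_t=b(\cdot,\mu_t).
\]
An event is called \emph{overwhelming} if its complement has probability at most $C_pm^{-p}$ for every $p$. Since $n\le m^C$, an intersection of $n$ such events with common constants is overwhelming.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] We have $c\le p_t\le C$ and $\|p_t\|_s\le C$.
\item[(ii)] We have $\E\|\eta_t\|_{-q}^p\le C_p$ for all $p\geq1$.
\item[(iii)] On an overwhelming event $\Omega_*$, we have $c\|g\|_0^2\le\mu^N_{t_j}(g^2)\le C\|g\|_0^2$ for all $j$ and all $g\in E_M$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The density solves $\partial_tp=\dv\big(\tfrac12v_t\nabla p+(\tfrac12\nabla v_t-b_t)p\big)$. The coefficients $v_t,b_t$ are bounded in $C^2$, so the maximum principle gives the pointwise bounds. It follows that $\|v_t\|_{s+1}+\|b_t\|_{s+1}\le C$. Differentiate the equation up to $s$ times and integrate by parts. As $s>d/2+1$, the Moser product and commutator estimates yield $\frac d{dt}\|p_t\|_s^2\le C\|p_t\|_s^2$ for an equivalent norm.

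(ii) Couple the particles with independent McKean--Vlasov copies $\bar X^i$ that have the same initial values and noises, as in \cite{Szn91}. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give $\|X^i_t-\bar X^i_t\|_{L^p}\le C_pN^{-1/2}$. Hence $\|\eta_t(e_\ell)\|_{L^p}\le C_p\jb\ell$, and $\sum_\ell\jb\ell^{2-2q}<\infty$.

(iii) We have $|(\mu^N_t-\mu_t)(g^2)|\le N^{-1/2}\|\eta_t\|_{-q}\|g^2\|_q$ and $\|g^2\|_q\le m^{O(1)}\|g\|_0^2$. Now use (i), (ii) and $N\ge m^\kappa$.
\end{proof}

We shall use a quantitative form of the usual linearised equation for $\eta$ (cf.\ \cite{FM97}). Let $K'_t(x,y)=k\,\mu_t^{\otimes(k-1)}(K(x,y,\cdot))$, and define $B'_t$ likewise. Expanding \eqref{poly} around $\mu_t$ gives
\[
\|\sqrt N(v^N_t-v_t)\|_q\le C\|\eta_t\|_{-q},\qquad
\big|\sqrt N(v^N_t-v_t)(x)-\eta_t(K'_t(x,\cdot))\big|\le CN^{-1/2}\|\eta_t\|_{-q}^2,
\]
and the same holds for the drift. Since $H^q$ is an algebra, It\^o's formula yields
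\begin{equation}\label{lin}
d\eta_t(\phi)=\eta_t(\mathcal L_t\phi)\,dt+d\mathcal M_t(\phi)+\rho_t(\phi)\,dt,\qquad
|\rho_t(\phi)|\le CN^{-1/2}\|\eta_t\|_{-q}^2\|\phi\|_{q+2},
\end{equation}
where
\[
\mathcal L_t\phi=\tfrac12v_t\tr\nabla^2\phi+b_t\cdot\nabla\phi
+\int\big(\tfrac12K'_t(x,\cdot)\tr\nabla^2\phi(x)+B'_t(x,\cdot)\cdot\nabla\phi(x)\big)p_t(x)\,dx .
\]
The martingales $\mathcal M(\phi)$ and $\mathcal M(\phi')$ have bracket density $\mu^N_t(v^N_t\nabla\phi\cdot\nabla\phi')$, and
\begin{equation}\label{bracket}
\big|\mu^N_t(v^N_t\nabla\phi\cdot\nabla\phi')-\mu_t(v_t\nabla\phi\cdot\nabla\phi')\big|
\le CN^{-1/2}\|\eta_t\|_{-q}\|\phi\|_{q+2}\|\phi'\|_{q+2}.
\end{equation}
Integration by parts shows that the integral term of $\mathcal L_t$ is bounded from $L^2$ to $H^{q+2}$, and that $\|\mathcal L_t\phi\|_{-1}\le C\|\nabla\phi\|_0$. By the parabolic energy estimate, the solution of $\partial_\tau\phi_\tau+\mathcal L_\tau\phi_\tau=0$ with $\phi_t=g$ satisfies
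\begin{equation}\label{energy}
\sup_{\tau\le t}\|\phi_\tau\|_\alpha^2+\int_0^t\|\phi_\tau\|_{\alpha+1}^2\,d\tau\le C\|g\|_\alpha^2,\qquad\alpha=0,\dots,q+2 .
\end{equation}
For this solution and $u\le t$, \eqref{lin} gives
\begin{equation}\label{mild}
\eta_t(g)=\eta_u(\phi_u)+\int_u^td\mathcal M_\tau(\phi_\tau)+\int_u^t\rho_\tau(\phi_\tau)\,d\tau .
\end{equation}

\begin{lemma}\label{lem:mom}
For $|\ell|\le M$ and $p\ge2$,
\[
\|\eta_t(e_\ell)\|_{L^p}\le C_p,\qquad\|\eta_t(e_\ell)-\eta_u(e_\ell)\|_{L^p}\le C_p\jb\ell|t-u|^{1/2}.
\]
\end{lemma}

\begin{proof}
Take $u=0$ in \eqref{mild}. Apply Bernstein's inequality to the first term, and BDG with \eqref{bracket} to the second. By \eqref{energy},
\[
\|\eta_t(g)\|_{L^p}\le C_p\big(\|g\|_0+N^{-1/4}\|g\|_{q+2}\big).
\]
This proves the first bound, and also $\|\eta_t(\mathcal L_te_\ell)\|_{L^p}\le C_p\jb\ell^2$. By \eqref{lin}, the increment is at most $C_p(x+x^2)$ in $L^p$, where $x=\jb\ell|t-u|^{1/2}$. For $x>1$ use the first bound instead.
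\end{proof}

Let $\psi(x)=\min(x^2,1)$. For $g\in E_M^{\otimes r}$ with $0\le r\le k$, put
\[
P_t(g):=N^{r/2}(\mu^N_t)^{\otimes r}(g).
\]
For $g\in\cS_r$ with $r\ge1$, put
\[
g^\ell:=\int g(y,\cdot)e_\ell(y)\,dy\in\cS_{r-1},\qquad
G_t(g):=\Big(\sum_{0<|\ell|\le m}\jb\ell^2P_t(g^\ell)^2\Big)^{1/2}.
\]
Then $P_t(g)$ is a polynomial of degree at most $r$ in $w_t=(\sqrt N\mu^N_t(e_\ell))_{0<|\ell|\le M}$, and its partial derivatives are $rP_t(g^\ell)$. The next lemma says that this polynomial is unlikely to be small when its gradient is not.

\begin{lemma}\label{lem:step}
There is $c_0\in(0,1]$ with the following property. If $m^{-\omega-1}\le h\le m^{-2}$ and $0\le u\le 1-h$, there is an overwhelming event $\Omega_u\in\cF_u$ such that, for every $1\le r\le k$ and $g\in\cS_r$,
\[
\E\big[\exp\big(c_0\psi(G_{u+h}(g))-\psi(h^{-1/2}P_{u+h}(g))\big)\,\big|\,\cF_u\big]\le1\quad\text{on }\Omega_u .
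\]
\end{lemma}

\begin{proof}
Let $t=u+h$. For $f\in E_M$ of mean zero, let $\phi$ be the backward solution with $\phi_t=f$, and set $\Gamma(f)=\int_u^t\mu_\tau(v_\tau|\nabla\phi_\tau|^2)\,d\tau$. Let $f_J$ be the projection of $f$ onto $E_J$. Since $\|\partial_\tau\phi_\tau\|_{-1}\le C\|\nabla\phi_\tau\|_0$, we have for $\tau\in[u,t]$
\[
\|\nabla f_J\|_0\le\|\nabla\phi_\tau\|_0+CJ^2\int_u^t\|\nabla\phi_{\tau'}\|_0\,d\tau' .
\]
Averaging over $\tau$ gives $h\|\nabla f_J\|_0^2\le C(1+J^2h)^2\,\Gamma(f)$. Take $J=m$ and $J=M$, and identify $\Gamma$ with its matrix in the basis $(e_\ell)$. Then
\begin{equation}\label{Gamma}
\Gamma\succeq c\,h\diag\big(\jb\ell^21_{\{|\ell|\le m\}}\big),\qquad\|\Gamma^{-1}\|\le m^{O(1)} .
\end{equation}

Apply \eqref{mild} to each $e_\ell$ with $0<|\ell|\le M$. Let $\mathsf C^N_\tau$ be the bracket density of the resulting vector martingale, and $\mathsf C_\tau$ its deterministic counterpart in \eqref{bracket}, so that $\int_u^t\mathsf C_\tau d\tau=\Gamma$. On an extension of the space, the martingale equals $\int(\mathsf C^N_\tau)^{1/2}d\mathsf W_\tau$ for a Brownian motion $\mathsf W$. Replace $\mathsf C^N$ by $\mathsf C$, and use $\|(\mathsf C^N)^{1/2}-\mathsf C^{1/2}\|^2\le\|\mathsf C^N-\mathsf C\|$. From \eqref{lin}--\eqref{energy} and \eqref{Gamma} we obtain
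\[
w_t=w^0+\Gamma^{1/2}(Z+\xi),\qquad\|\xi\|_{L^p}\le C_pm^{O(1)}N^{-1/4}\le C_p/m .
\]
Here $w^0$ is $\cF_u$-measurable, and $Z$ is standard Gaussian and independent of $\cF_u$. For a small constant $\delta>0$, let $\Omega_u=\{\E[|\xi|^{4k}|\cF_u]\le\delta^{4k}\}$. This event is overwhelming.

We now argue conditionally on $\cF_u$, on $\Omega_u$. Write $h^{-1/2}P_t(g)=Q(Z+\xi)$, where $Q$ is a polynomial of degree at most $k$, and let $\sigma=\|Q(Z)\|_{L^2}$. By \eqref{Gamma}, $|\nabla Q(Z+\xi)|\ge c\,G_t(g)$. The Hermite expansion and Gaussian hypercontractivity give $\|\nabla^iQ(Z)\|_{L^4}\le C\sigma$ for $0\le i\le k$, with $C$ independent of the dimension. By Taylor's formula,
\[
\|Q(Z+\xi)-Q(Z)\|_{L^2}\le C\delta\sigma,\qquad\|\nabla Q(Z+\xi)\|_{L^2}\le C\sigma .
\]
The second bound shows that $\E\psi(G_t(g))\le C\psi(\sigma)$. For small $\delta$, the first bound and the Paley--Zygmund inequality for $Q(Z)^2$ show that $\P(|Q(Z+\xi)|\ge\sigma/4)\ge c$. Hence $\E\psi(Q(Z+\xi))\ge c\,\psi(\sigma)$. Since $e^{x-y}\le1+2x-y/2$ for $x,y\in[0,1]$, the claim follows for small $c_0$.
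\end{proof}

The next lemma is the source of the exponent $\omega$. It is used for both the upper and the lower bound.

\begin{lemma}\label{lem:rank}
Let $J\ge1$. Let $(z_t)$ be random vectors of dimension at most $CJ^d$, indexed by a finite subset of $[0,1]$, such that for all $p$
\begin{equation}\label{zmom}
\|z_t\|_{L^p}\le C_pJ^{d/2},\qquad\|z_t-z_u\|_{L^p}\le C_pJ^{d/2+1}|t-u|^{1/2}.
\end{equation}
For $r\le k$ and $\epsilon\in(0,1]$ there is a subspace $U_r$ of tensors, constructed from $(z_t)$ alone, with
\[
\dim U_r\le C\epsilon J^{rd},\qquad\|\dist(z_t^{\otimes r},U_r)\|_{L^p}^2\le C_p\,\epsilon^{-r}J^{rd+2r-\omega_r}.
\]
\end{lemma}

\begin{proof}
The numbers $\delta_r=\min(1,J^{2-rd}/\epsilon)$ are nonincreasing, and $\delta_1\cdots\delta_r\le\epsilon^{-r}J^{2r-\omega_r}$. We prove the bound $C_pJ^{rd}\delta_1\cdots\delta_r$ by induction, starting from $U_0=\{0\}$. If $\epsilon J^{rd}<1$, then $\delta_1=\dots=\delta_r=1$ and we take $U_r=\{0\}$.

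Otherwise choose at most $C\epsilon J^{rd}$ indices such that each $t$ lies within $(\epsilon J^{rd})^{-1}$ of a chosen index $u$. Then $\|z_t-z_u\|_{L^p}^2\le C_pJ^d\delta_r$, and
\[
z_t^{\otimes r}=z_u^{\otimes r}+\sum_{\emptyset\ne I\subset\{1,\dots,r\}}(z_t-z_u)^{\otimes I}\otimes z_u^{\otimes I^c}.
\]
Let $U_r$ be spanned by the chosen $z_u^{\otimes r}$ and, for each $I\ne\emptyset$, by the products of an arbitrary tensor in the positions $I$ with an element of $U_{r-|I|}$ in the positions $I^c$. The dimension bound follows by induction. By H\"older's inequality, the term $I$ contributes at most $C_pJ^{rd}\delta_r^{|I|}\delta_1\cdots\delta_{r-|I|}\le C_pJ^{rd}\delta_1\cdots\delta_r$.
\end{proof}

Write $\Av$ for the average over $t\in\{t_0,\dots,t_{n-1}\}$. Define quadratic forms on $E_M^{\otimes r}$ and $E_M^{\otimes(1+r)}$ by
\[
Q_{0,r}(g)=\Av P_t(g)^2,\qquad Q_{1,r}(f)=\int Q_{0,r}(f(x,\cdot))\,dx .
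\]
By Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{PhiQ}
c\,n_*Q_{1,k}(f)\le|\Phi f|^2\le C\,n_*Q_{1,k}(f)\qquad\text{for all }f\in\cE,\text{ on }\Omega_* .
\end{equation}
For a nonnegative quadratic form $Q$, let $\cD_\alpha(Q)=\log\det(I+Q)$, computed in a $\|\cdot\|_\alpha$-orthonormal basis. This functional is monotone, concave and subadditive. It does not increase when $Q$ is composed with a contraction. By the Hadamard--Fischer inequality, it is at most the sum of its values on diagonal blocks.

\begin{lemma}\label{lem:det}
Let $\iota\in\{0,1\}$ and $0\le r\le k$ with $\iota+r\ge1$. For all $L\ge1$,
\[
\E\,\cD_{s+r}\big(Lm^{2s+\omega_r}Q_{\iota,r}\big)\le CL^{1/4}m^{(\iota+r)d}.
\]
\end{lemma}

\begin{proof}
Expand $P_t=(\eta_t+\sqrt N\mu_t)^{\otimes r}$. By subadditivity we may treat the $2^r$ terms separately. We use Jensen's inequality and the bound $\log(1+x)\le x^\vartheta/\vartheta$ for $0<\vartheta\le1$.

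Consider a term with $r'\ge1$ factors $\sqrt N\mu_t$. Put $r''=\iota+r-r'\le k$ and $\alpha=2s(1+r'/k)/(\iota+r)$. Then $\alpha r''+(\alpha-2s)_+r'\le2s$, as one checks separately for $r''=0$ and $r''\ge1$. Let $\prod'$ run over the $r'$ positions of $\mu_t$. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:mom} and Assumption~\ref{A3}, the diagonal entry with index $\bl$ has expectation at most
\[
CLm^{2s+\omega}N^{r'}\jb{\bl}^{-2s}{\prod}'\jb{\ell_i}^{-2s}\le\frac{CL}m\prod_{i=1}^{\iota+r}\Big(\frac m{\jb{\ell_i}}\Big)^\alpha .
\]
Take $\vartheta=(\iota+r)d/((\iota+r)\alpha-1)$. Then $\vartheta\le1/4$ and $\vartheta\alpha>d$, and summing over $\bl$ gives the required bound.

For the term $\eta_t^{\otimes r}$ we use the blocks $J/2<\jb{\bl}\le J$, $J=1,2,4,\dots$. By Lemma~\ref{lem:mom}, the vectors $z_t=(\eta_t(e_\ell))_{|\ell|\le\min(J,M)}$ satisfy \eqref{zmom}. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Av z_t^{\otimes r}(z_t^{\otimes r})^\top$; there are at most $CJ^{rd}$ of them. Apply Lemma~\ref{lem:rank} with $\epsilon=c\,iJ^{-rd}$, so that $\dim U_r\le i/2$. Then $i\sigma_i/2\le\Av\dist(z_t^{\otimes r},U_r)^2$, whence
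\[
\E\sigma_i\le CJ^{2r-\omega_r}(J^{rd}/i)^{r+1}.
\]
If $\vartheta(r+1)<1$, the expected contribution of block $J$ is therefore at most
\[
C_\vartheta J^{\iota d}\sum_i\Big(L\,(m/J)^{2s+\omega_r}(J^{rd}/i)^{r+1}\Big)^\vartheta
\le C_\vartheta L^\vartheta J^{(\iota+r)d}(m/J)^{\vartheta(2s+\omega_r)} .
\]
Choose $\vartheta(2s+\omega_r)=1/2$ for $J\le m$, and $\vartheta(2s+\omega_r)=D+1$ for $J>m$. Since $s\ge\kappa$, both choices satisfy $\vartheta(r+1)\le1/4$. Summing over $J$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:obs}}

For $g\in\cS_r$ let
\[
[g]^2=\sum_{|\ell_1|,\dots,|\ell_r|\le m}\jb{\ell_1}^2\cdots\jb{\ell_r}^2g_{\bl}^2 .
\]
We prove the following statement by induction on $r\le k$.

\medskip\noindent
$(\mathrm H_r)$ \emph{For all $\epsilon\in(0,1)$ and $L\ge1$ there is $c_{\epsilon,L}>0$ such that, for large $m$ and with probability at least $1-\epsilon$,}
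\[
\Av\psi\big(m^{\omega_r/2}P_t(g)\big)\ge c_{\epsilon,L}\quad\text{\emph{for all} }g\in\cS_r\text{ \emph{with} }[g]\ge1/L,\ \|g\|_{s+r}\le Lm^s .
\]

Statement $(\mathrm H_0)$ is trivial. Assume $(\mathrm H_{r-1})$, and let $g$ be as in $(\mathrm H_r)$, with mean $\bar g$.

\medskip\noindent
\emph{Step 1: nearly constant $g$.} On $\Omega_*$, the functional $\mu^N_{t_j}$ has norm at most $C$ on $(E_M,\|\cdot\|_0)$. Hence
\[
|(\mu^N_{t_j})^{\otimes r}(g)-\bar g|\le C\|g-\bar g\|_0\le C\big([g-\bar g]+L/m\big).
\]
If $[g-\bar g]\le\delta:=c/L$ with $c$ small, then $|P_{t_j}(g)|\ge1/(2L)$ for all $j$, which suffices. So assume that $[g-\bar g]>\delta$.

\medskip\noindent
\emph{Step 2: the gradient is not small.} By symmetry, $\sum_{0<|\ell|\le m}\jb\ell^2[g^\ell]^2\ge\delta^2/r$. Let $g'=\sum_{0<|\ell|\le m}\pm\jb\ell g^\ell$, with independent auxiliary signs. With respect to these signs, $[g']^2$ has mean at least $\delta^2/r$, and its second moment is at most three times its squared mean. Moreover, $\|g'\|_{s+r-1}^2$ has mean at most $L^2m^{2s}$. By the Paley--Zygmund and Markov inequalities,
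\[
[g']\ge\delta/(2\sqrt r)\quad\text{and}\quad\|g'\|_{s+r-1}\le4Lm^s
\]
for at least one eighth of the sign choices. The mean of $P_t(g')^2$ over the signs is $G_t(g)^2$. Put $\bar G_t=m^{\omega_{r-1}/2}G_t$. By $(\mathrm H_{r-1})$ and concavity of $\min(\cdot,1)$, with probability at least $1-\epsilon/2$ we have
\begin{equation}\label{gradbig}
\Av\psi(\bar G_t(g))\ge c'_{\epsilon,L}>0
\end{equation}
simultaneously for all $g$ under consideration.

\medskip\noindent
\emph{Step 3: from the gradient to the polynomial.} Let $\beta=\max(rd,2)$, and let $\Lambda\ge2$ be a constant to be chosen. Put
\[
h=\frac1n\Big\lceil\frac n{\Lambda m^\beta}\Big\rceil,\qquad\bar P_t=h^{-1/2}m^{\omega_{r-1}/2}P_t .
\]
Split the times $t_j\in[h,1)$ into $nh$ arithmetic progressions $\mathcal T$ of step $h$. Equip $\cS_r$ with the squared norm $m^{\beta-2s}\|\cdot\|_{s+r}^2$, and let $\varpi$ be the corresponding standard Gaussian measure. Define
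\[
Z_{\mathcal T}=\int\exp\Big(\sum_{t\in\mathcal T}\big[c_0\psi(\bar G_t(f))-\psi(\bar P_t(f))\big]\Big)\varpi(df),\qquad
Q_{\mathcal T}=\sum_{t\in\mathcal T}(\bar G_t^2+\bar P_t^2),
\]
and $\cD_{\mathcal T}=\log\det(I+Q_{\mathcal T})$. Let $\Omega'$ be the intersection of the events $\Omega_{t_j-h}$ from Lemma~\ref{lem:step}. Iterating that lemma gives $\E[Z_{\mathcal T}1_{\Omega'}]\le1$.

We now fix the path and apply the entropy inequality $\int F\,d\varpi'\le\KL(\varpi'|\varpi)+\log\int e^Fd\varpi$ with $\varpi'=\mathcal N(g,(I+Q_{\mathcal T})^{-1})$. For this measure,
\[
2\KL(\varpi'|\varpi)\le L^2m^\beta+\cD_{\mathcal T},\qquad\int Q_{\mathcal T}(f-g)\,\varpi'(df)\le\cD_{\mathcal T}.
\]
Since $\psi(x+y)\le2\psi(x)+2y^2$, it follows that
\[
\frac{c_0}2\sum_{t\in\mathcal T}\psi(\bar G_t(g))\le2\sum_{t\in\mathcal T}\psi(\bar P_t(g))+3\cD_{\mathcal T}+L^2m^\beta+\log Z_{\mathcal T}.
\]
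Sum over $\mathcal T$ and divide by $n$. By concavity of $\log$ and $\log\det$,
\begin{equation}\label{pac}
\frac{c_0}2\Av\psi(\bar G_t(g))\le2\Lambda\Av\psi\big(m^{\omega_r/2}P_t(g)\big)+h\big(3\bar\cD+L^2m^\beta+\log\bar Z+1\big),
\end{equation}
where $\bar Z$ is the average of the $Z_{\mathcal T}$ and
\[
\bar\cD=\cD_{s+r}\big(\Lambda m^{2s+\omega_{r-1}}\Av G_t^2+\Lambda^2m^{2s+\omega_r}Q_{0,r}\big).
\]
Neither $\bar Z$ nor $\bar\cD$ depends on $g$.

Let $T$ multiply the coefficient $f_{\bl}$ by $\jb{\ell_1}$. Then $\Av G_t(f)^2\le Q_{1,r-1}(Tf)$ and $\|Tf\|_{s+r-1}\le\|f\|_{s+r}$. Lemma~\ref{lem:det} therefore gives $\E\bar\cD\le C\Lambda^{1/2}m^{rd}$. By Markov's inequality, for large $m$ the last term of \eqref{pac} is at most $C(\epsilon^{-1}+L^2)\Lambda^{-1/2}$ with probability at least $1-\epsilon/3$. Choose $\Lambda$ so that this is below $c_0c'_{\epsilon,L}/4$. Then \eqref{gradbig} and \eqref{pac} prove $(\mathrm H_r)$.

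\medskip\noindent
\emph{Conclusion.} Apply $(\mathrm H_k)$ with $L=1$. For $g\in\cS_k$, either $[g]\le m^{-s}\|g\|_{s+k}$, or $(\mathrm H_k)$ applies to $g/[g]$ and gives $[g]^2\le C_\epsilon m^\omega Q_{0,k}(g)$. The coefficients omitted from $[g]^2$ contribute at most $m^{-2s}\|g\|_{s+k}^2$ to the full weighted sum. Taking $g=f(x,\cdot)$ and integrating over $x$, we obtain
\[
\|f\|_\star^2\le C_\epsilon m^\omega Q_{1,k}(f)+2m^{-2s}\|f\|_{s+k}^2 .
\]
The theorem follows from \eqref{PhiQ}. \qed

\subsection{Proof of Theorem \ref{thm:up}}

Let $v_{ij}=(\Phi K)_{ij}$ and
\[
\xi_{ij}=\sqrt n\,\big(W^i_{t_{j+1}}-2W^i_{t_{j+1/2}}+W^i_{t_j}\big),\qquad
\varepsilon_{ij}=v_{ij}\big(|\xi_{ij}|^2/d-1\big).
\]
The $\xi_{ij}$ are independent standard Gaussian vectors. Conditionally on $\cF_{t_j}$, the coefficients of particle $i$ vary by $O(n^{-1/2})$ in $L^4$ over $[t_j,t_{j+1}]$. The conditional mean of $a^2(X^i_t,\mu^N_t)$ varies by $O(1/n)$, by It\^o's formula. A constant drift cancels in the second difference. Hence $Y_{ij}-v_{ij}-\varepsilon_{ij}$ has conditional mean $O(1/n)$ and conditional variance $O(1/n)$.

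Moreover, $\|K-K_M\|_\infty\le m^{O(1)-2s}$ and $Nn=N^kn_*\le m^{4s-\kappa+O(1)}$. Consequently
\begin{equation}\label{decomp}
\zeta:=Y-\Phi K_M=\varepsilon+\varepsilon'+\varepsilon'',\qquad|\varepsilon''|^2\le CN/n+m^{O(1)-\kappa}.
\end{equation}
Here $(\varepsilon_{ij})_i$ and $(\varepsilon'_{ij})_i$ are martingale differences in $j$, with conditional covariance matrices at most $CI$ and $C(N/n)I$ respectively.

Let $V(f)=|\Phi f|^2+\lambda\|f\|_{s+k}^2$. We identify forms and maps on $\cE$ with matrices in an $L^2$-orthonormal basis. The quantity $\cD=\cD_{s+k}(\lambda^{-1}\Phi^\top\Phi)$ is always at most $m^C$. Thus \eqref{PhiQ} and Lemma~\ref{lem:det} give
\begin{equation}\label{ED}
\E\tr(\Phi V^{-1}\Phi^\top)\le\E\cD\le Cm^D .
\end{equation}

We now use an argument of Lai and Wei \cite{LW82}. Let $\chi$ be a martingale difference array with conditional covariances at most $\sigma^2I$. Let $S_j$ and $V_j$ be the versions of $\Phi^\top\chi$ and $V$ that use only the time indices up to $j$. Since $V_j$ is $\cF_{t_j}$-measurable,
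\begin{align*}
\E[S_j^\top V_j^{-1}S_j\,|\,\cF_{t_j}]&\le S_{j-1}^\top V_j^{-1}S_{j-1}+\sigma^2\tr\big(V_j^{-1}(V_j-V_{j-1})\big)\\
&\le S_{j-1}^\top V_{j-1}^{-1}S_{j-1}+\sigma^2\log(\det V_j/\det V_{j-1}).
\end{align*}
Summing over $j$ gives $\E|V^{-1/2}\Phi^\top\chi|^2\le\sigma^2\E\cD$. Also $\|V^{-1/2}\Phi^\top\|\le1$. Therefore
\begin{equation}\label{noise}
\E|V^{-1/2}\Phi^\top\varepsilon|^2\le Cm^D,\qquad
\E|V^{-1/2}\Phi^\top(\zeta-\varepsilon)|^2\le Cm^DN/n+m^{O(1)-\kappa}.
\end{equation}

The normal equations for \eqref{est} give $V(\widehat K-K_M)^{1/2}\le|V^{-1/2}\Phi^\top\zeta|+R\sqrt\lambda$, and $\lambda\le m^D$ by Assumption~\ref{A3}. Theorem~\ref{thm:obs} now yields the stated bound for $\widehat K-K_M$. Furthermore $\|K-K_M\|_\star^2\le R^2m^{-2s}\le R^2m^{\omega+D}/n_*$. The uniform bound follows from
\begin{equation}\label{sup}
\|\widehat K-K\|_\infty\le m^{O(1)}\big(\|\widehat K-K_M\|_0+m^{-2s}\big).
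\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Take $B=0$ and $p_0=1$. Let $\mathbf e=(e_\ell)_{m\le|\ell|\le2m}$, with values in a Euclidean space $H$. Then $\dim H\asymp m^d$ and $|\mathbf e|\le Cm^{d/2}$. Let $\mathcal H\subset H^{\otimes(k+1)}$ consist of the tensors that are symmetric in the last $k$ positions, so that $\mathsf d:=\dim\mathcal H\asymp m^D$. In an orthonormal basis of $\mathcal H$, let $\theta\in[-\varsigma,\varsigma]^{\mathsf d}$ with $\varsigma=c_1m^{-s-k-D/2}$, and put
\[
K_\theta(x,y)=1+\big\langle\theta,\mathbf e(x)\otimes\mathbf e(y_1)\otimes\dots\otimes\mathbf e(y_k)\big\rangle .
\]
Then $\|K_\theta-1\|_{s+k}\le Cc_1$ and $\|K_\theta-1\|_{C^1}\le m^{O(1)-s}$. For small $c_1$ and large $m$, these models belong to $\Theta$ and satisfy $K_\theta\geq1/2$.

\medskip\noindent
\emph{Step 1: reduction to the Euler scheme.} Let $\Delta=1/(2n)$. Let $\P_\theta$ be the law of \eqref{data}, and $\mathbb Q_\theta$ the law of the Euler scheme with step $\Delta$. Denote by $\mathsf A(\mathbf x)$ the diagonal diffusion matrix of the system on $\R^{Nd}$, and by $\mathsf P_t$ its semigroup. Fix $\mathbf x$, and let $\varphi_t$ be the density of $\mathcal N(\mathbf x,t\mathsf A(\mathbf x))$. We use an entropy bound of the type proved in \cite{BRS16}:
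\begin{equation}\label{KL}
\KL\big(\varphi_\Delta\,|\,\mathsf P_\Delta(\mathbf x,\cdot)\big)\le\int_0^\Delta\!\!\int|\Xi_t|^2\varphi_t\,d\mathbf y\,dt,\qquad
\Xi_t=(\mathsf A-\mathsf A(\mathbf x))\nabla\log\varphi_t+\dv\mathsf A .
\end{equation}
To verify it, let $F\in C_c^\infty$ and $w_t=\log\mathsf P_{\Delta-t}e^F$. The backward equation and integration by parts give
\[
\frac d{dt}\int w_t\varphi_t=\frac12\int\big(\nabla w_t\cdot\Xi_t-\nabla w_t^\top\mathsf A\nabla w_t\big)\varphi_t\le\int|\Xi_t|^2\varphi_t .
\]
Integrating in $t$ and taking the supremum over $F$ yields \eqref{KL}, by the variational formula for the entropy.

The entries of $\mathsf A(\mathbf y)-\mathsf A(\mathbf x)$ for particle $i$ are at most
\[
m^{O(1)-s}\Big(|y_i-x_i|+\frac1N\sum_l|y_l-x_l|\Big),
\]
and the entries of $\dv\mathsf A$ are at most $m^{O(1)-s}$. Thus $\int|\Xi_t|^2\varphi_t\le Nm^{O(1)-2s}$. By the chain rule, $\KL(\mathbb Q_\theta|\P_\theta)\le m^{O(1)-\kappa}\to0$ uniformly in $\theta$. By Pinsker's inequality it suffices to prove (i) under $\mathbb Q_\theta$.

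\medskip\noindent
\emph{Step 2: moments.} Write $X^i_j$, $0\le j\le2n$, for the Euler scheme, and let $z_j=N^{-1/2}\sum_i\mathbf e(X^i_j)$. The next increment of particle $i$ has conditional law $\mathcal N(0,\Delta v_{ij}I)$, where now
\[
v_{ij}=1+\langle\theta,\phi_{ij}\rangle,\qquad\phi_{ij}=N^{-k/2}\,\mathbf e(X^i_j)\otimes z_j^{\otimes k}.
\]
Since $|z_j|\le C\sqrt Nm^{d/2}$, we have $|v_{ij}-1|\le m^{O(1)-s}N^{-1/2}|z_j|$. The conditional mean of $e_\ell(X^i_{j+1})$ is $\exp(-2\pi^2|\ell|^2\Delta v_{ij})\,e_\ell(X^i_j)$. With $\mathsf T=\diag(e^{-2\pi^2|\ell|^2\Delta})$, we obtain
\begin{equation}\label{rec}
z_{j+1}=\mathsf Tz_j+\rho_j+\chi_j,\qquad|\rho_j|\le m^{O(1)-s}\Delta|z_j|,\qquad\|\chi_j\|_{L^p}\le C_pm^{d/2+1}\sqrt\Delta,
\end{equation}
where the $\chi_j$ are martingale differences. We have $\|\mathsf T\|\le e^{-m^2\Delta}$ and $\|z_0\|_{L^p}\le C_pm^{d/2}$. Variation of constants and Burkholder's inequality therefore give $\|z_j\|_{L^p}\le C_pm^{d/2}$.

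Summing \eqref{rec} over a time span $u$ bounds the increment by $C_pm^{d/2}(m^2u+m\sqrt u)$ in $L^p$. As in Lemma~\ref{lem:mom}, it follows that \eqref{zmom} holds with $J=m$, uniformly in $\theta$.

\medskip\noindent
\emph{Step 3: a van Trees inequality on a random subspace.} Let $U_k$ be given by Lemma~\ref{lem:rank} for a small constant $\epsilon$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H\cap(H\otimes U_k)^\perp$. It depends on the data but not on $\theta$, and
\begin{equation}\label{proj}
\tr\Pi\ge\mathsf d/2,\qquad\|\Pi\phi_{ij}\|_{L^4}^2\le CN^{-k}m^{D+2k-\omega}.
\end{equation}

We adapt the argument of \cite{GL95}. Give the coordinates of $\theta$ independent priors with density $\varsigma^{-1}\cos^2(\pi x/(2\varsigma))$. Let $\varrho$ be the joint density of $\theta$ and the data. Both $\varrho$ and $\nabla_\theta\varrho$ vanish on the boundary of the cube. For any estimator $\widetilde\theta$ with values in the cube, integration by parts in $\theta$, with the data fixed, gives
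\[
\E\big\langle\widetilde\theta-\theta,\Pi\nabla_\theta\log\varrho\big\rangle=\E\tr\Pi,\qquad
\E|\Pi\nabla_\theta\log\varrho|^2=-\E\tr(\Pi\nabla_\theta^2\log\varrho).
\]
The prior contributes to $-\nabla^2_\theta\log\varrho$ a nonnegative diagonal matrix whose entries have mean $\pi^2/\varsigma^2$. The likelihood contributes $\sum_{i,j}v_{ij}^{-2}(|Z_{ij}|^2-d/2)\phi_{ij}\phi_{ij}^\top$, where the $Z_{ij}$ are the standardised Gaussian increments. By \eqref{proj}, the Cauchy--Schwarz inequality and Assumption~\ref{A3},
\[
\E|\Pi\nabla_\theta\log\varrho|^2\le C\mathsf d\,\big(\varsigma^{-2}+n_*m^{2k-\omega}\big)\le C\mathsf d\,\varsigma^{-2}.
\]
Hence $\E|\widetilde\theta-\theta|^2\ge c\,\mathsf d\varsigma^2$. Since $|\widetilde\theta-\theta|^2\le4\mathsf d\varsigma^2$, we get $|\widetilde\theta-\theta|\ge c\,m^{-s-k}$ with probability at least $c$.

Given $\widetilde K$, let $\widetilde\theta$ be its coefficient vector in $\mathcal H$, projected onto the cube. Then $\|\widetilde K-K_\theta\|_\star\ge m^k|\widetilde\theta-\theta|$. This proves (i).

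\medskip\noindent
\emph{Step 4: proof of (ii).} Now $\theta$ is a scalar, and $\mathsf A=(1+\theta N^{-k/2}z^k)I$ with $z(\mathbf x)=N^{-1/2}\sum_ie_\ell(x_i)$. Under $\mathbb Q_\theta$, the recursion \eqref{rec} holds with $|\rho_j|\le C\Delta|z_j|$ and $\|\chi_j\|_{L^p}\le C_p\sqrt\Delta$. Gronwall's lemma gives $\|z_j\|_{L^p}\le C_p$. The formula for the entropy between Gaussian laws then yields
\[
\KL(\mathbb Q_\theta|\P_0)\le C\,Nn\,\theta^2N^{-k}=C\theta^2n_* .
\]
Under $\varphi_t$ we have $\|z(\mathbf y)-z(\mathbf x)\|_{L^p}\le C_p\sqrt t\,(1+|z(\mathbf x)|)$ and $\|\nabla\log\varphi_t\|_{L^4}\le C\sqrt{N/t}$. Also $|\dv\mathsf A|^2\le C/N$. Hence
\[
\int|\Xi_t|^2\varphi_t\le CN^{1-k}(1+|z(\mathbf x)|)^{2k}+C/N .
\]
For $k\ge2$, \eqref{KL} gives $\KL(\mathbb Q_\theta|\P_\theta)\le C/N$. Two applications of Pinsker's inequality finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:test}}

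Here $\lambda=m^{D/2}$ and $N/n\le N/n_*\le m^{-\kappa}$. Call a quantity \emph{negligible} if it is $O_\P(m^{O(1)-\kappa/2})$. This property is preserved under multiplication by $m^{O(1)}$, and in particular by $\dim\cE$.

Let $V_\circ(f)=|\Phi f|^2+\lambda\dist_{s+k}(f,\cV_M)^2$. Since $\cV$ has finite dimension, $\|f\|_{s+k}\le C(\dist_{s+k}(f,\cV_M)+\|f\|_\star)$. By Theorem~\ref{thm:obs}, $\lambda\|f\|_\star^2\le O_\P(m^{-2s})V(f)$ uniformly in $f$. Hence $V_\circ\le V\le CV_\circ$ with probability tending to one, and
\begin{equation}\label{Vcirc}
\lambda m^{2s}\|f\|_\star^2\le O_\P(1)\,V_\circ(f)\qquad\text{uniformly in }f\in\cE .
\end{equation}
Solving the two least squares problems in \eqref{defA} gives $\mathbf A=U\Pi U^\top$. Here $U=\Phi V_\circ^{-1/2}$, and $\Pi$ is now the orthogonal projection onto $(V_\circ^{1/2}\cV_M)^\perp$. In particular $0\preceq\mathbf A\preceq I$ and $\mathbf A\Phi\cV_M=\{0\}$. By \eqref{ED}, $\tr\mathbf A^2=O_\P(\lambda^2)$.

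On any fixed finite-dimensional space of trigonometric polynomials in $\cE$, \eqref{Vcirc} shows that $|\Phi f|^2\ge V_\circ(f)/2$ with probability tending to one. So the number of eigenvalues of $UU^\top$ that are at least $1/2$ diverges. As $I-\Pi$ has bounded rank, $\tr\mathbf A^2\xrightarrow{\P}\infty$.

\medskip\noindent
\emph{Step 1: a design independent of the noise.} The $\xi_{ij}$ are independent of $\mathcal G=\sigma(X^i_0,W^i_{t_j}:i\le N,\,j\le n)$. This is the reason for using second differences. Let $\widetilde X$ be the Euler scheme with step $1/n$, driven by the same initial values and noises. It is $\mathcal G$-measurable. The usual BDG and Gronwall argument gives $\|X^i_{t_j}-\widetilde X^i_{t_j}\|_{L^p}\le C_pn^{-1/2}$, uniformly in $N$.

Define $\widetilde\Phi$, $\widetilde{\mathbf A}$ and $\widetilde v=\widetilde\Phi K$ from $\widetilde X$, and put
\[
\widetilde\varepsilon_{ij}=\widetilde v_{ij}\big(|\xi_{ij}|^2/d-1\big),\qquad
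\widetilde\Sigma=\tfrac2d\diag(\widetilde v_{ij}^2),\qquad\widetilde U=\widetilde\Phi V_\circ^{-1/2}.
\]
For $f\in\cE$ with $\|f\|_0=1$ we have
\[
\E|(\Phi-\widetilde\Phi)f|^2+\E\big(\varepsilon^\top\Phi f-\widetilde\varepsilon^\top\widetilde\Phi f\big)^2\le m^{O(1)}N,
\]
because the summands in the second term are orthogonal. Also $\|V_\circ^{-1}\|=O_\P(m^\omega/n_*)$ by \eqref{Vcirc}. Together with \eqref{noise}, this shows that $\|U-\widetilde U\|$ and $|U^\top\zeta-\widetilde U^\top\widetilde\varepsilon|$ are negligible, while $|U^\top\zeta|=O_\P(\lambda)$.

In the coordinates $V_\circ^{1/2}f$, the analogue of $V_\circ$ for $\widetilde\Phi$ has the matrix $I+\widetilde U^\top\widetilde U-U^\top U$. Therefore $\widetilde{\mathbf A}=\widetilde U\widetilde\Pi\widetilde U^\top$ for a matrix $\widetilde\Pi$ such that $\|\widetilde\Pi-\Pi\|$ is negligible. The eighth moment bound gives $\max_{i,j}|v_{ij}-\widetilde v_{ij}|=O_\P(n^{-1/4})$, and $n\ge m^{2\kappa}$. With \eqref{sup}, it follows that $\|\widehat\Sigma-\widetilde\Sigma\|$ is negligible. Since $\mathbf A$ and $\widetilde{\mathbf A}$ have rank at most $\dim\cE$, the three differences
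\begin{equation}\label{diffs}
\zeta^\top\mathbf A\zeta-\widetilde\varepsilon^\top\widetilde{\mathbf A}\widetilde\varepsilon,\qquad
\tr(\mathbf A\widehat\Sigma)-\tr(\widetilde{\mathbf A}\widetilde\Sigma),\qquad
\tr[(\mathbf A\widehat\Sigma)^2]-\tr[(\widetilde{\mathbf A}\widetilde\Sigma)^2]
\end{equation}
are $o_\P(1)$.

\medskip\noindent
\emph{Step 2: the null distribution.} We use the following consequence of \cite[Theorem~5.2]{dJ87}. Let $\chi$ have i.i.d.\ entries with a fixed law of mean zero and variance one. If $\mathbf B$ is symmetric with zero diagonal and $\|\mathbf B\|^2/\tr\mathbf B^2\to0$, then $\chi^\top\mathbf B\chi/(2\tr\mathbf B^2)^{1/2}\xrightarrow{\mathcal L}\mathcal N(0,1)$.

The matrix $\widetilde\Sigma^{1/2}\widetilde{\mathbf A}\widetilde\Sigma^{1/2}$ is $\mathcal G$-measurable. Its operator norm is bounded, and its Hilbert--Schmidt norm diverges in probability. The diagonal entries of $\mathbf A$ are at most
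\[
\max_{i,j}\ \sup_f\ (\Phi f)_{ij}^2/V_\circ(f)=O_\P(m^{O(1)}/n_*).
\]
Hence the largest diagonal entry of $\widetilde{\mathbf A}$ is negligible. As $\tr\widetilde{\mathbf A}\le\dim\cE$, so is the sum of the squared diagonal entries. The centred diagonal part of the quadratic form is thus $o_\P(1)$. Applying the quoted result to the off-diagonal part, conditionally on $\mathcal G$, and using \eqref{diffs}, we obtain
\begin{equation}\label{clt}
\frac{\zeta^\top\mathbf A\zeta-\tr(\mathbf A\widehat\Sigma)}{\big(2\tr[(\mathbf A\widehat\Sigma)^2]\big)^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1).
\end{equation}
This holds along every sequence in $\Theta$. Under $H_0$ we have $K_M\in\cV_M$, so $Y^\top\mathbf AY=\zeta^\top\mathbf A\zeta$. This proves (i).

\medskip\noindent
\emph{Step 3: power.} Let $g$ minimise $|\Phi g|$ over $K_M+\cV_M$. Since $\cV$ has finite dimension, $\|g\|_\star\ge\dist_\star(K,\cV)-Cm^{-2s}$. By \eqref{Vcirc}, $V_\circ(g)/\lambda\xrightarrow{\P}\infty$. Taking $f=g$ in the second minimum of \eqref{defA} gives
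\[
(\Phi g)^\top\mathbf A\Phi g\ge|\Phi g|^2-\lambda R^2\ge V_\circ(g)-2\lambda R^2 .
\]
By Step~1, $(\Phi g)^\top\mathbf A\zeta=(\widetilde\Phi g)^\top\widetilde{\mathbf A}\widetilde\varepsilon+o_\P(V_\circ(g)^{1/2})$. The vector $\widetilde{\mathbf A}\widetilde\Phi g=\widetilde{\mathbf A}\widetilde\Phi K_M$ is $\mathcal G$-measurable and has norm $O_\P(V_\circ(g)^{1/2})$. By the conditional Chebyshev inequality, the cross term is $O_\P(V_\circ(g)^{1/2})$. Therefore
\[
Y^\top\mathbf AY-\zeta^\top\mathbf A\zeta\ge(1-o_\P(1))\,V_\circ(g).
\]
The denominator of $\widehat S$ is $O_\P(\lambda)$, so (ii) follows from \eqref{clt}. \qed

\end{document}
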